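# Near-Quadratic Markov Proxies for Event-Driven CTBNs with Any Fixed Number of Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

In an event-driven continuous time Bayesian network (ECTBN), transition rates depend on which events fell inside recent time windows. We ask how many values a hidden proxy variable needs for an expanded CTBN to reproduce such a model, with total variation error $\varepsilon$ per unit time. Giving each of $J$ windows an Erlang timer takes about $\varepsilon^{-2J}$ values. We prove that $\varepsilon^{-2-o(1)}$ values suffice for every fixed ECTBN whose rates are finite-state functions of finitely many windows, provided that event counts in unit intervals have uniformly exponential tails. The exponent 2 is optimal whenever, with positive probability, the expiry of a window changes a rate out of the current state. Our proxy stores no event times. It schedules future transitions and samples their times only as precisely as arriving events demand. In contrast, on a $J$-window example, every proxy that works by estimating the window indicators from the events needs $\Omega(\varepsilon^{-J})$ values.

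## Introduction

Many systems respond to an outside event for a limited time. A dose acts for some hours, and a counseling session may matter for some weeks. Bhattacharjya et al. (2020) introduced ECTBNs for such systems by letting the rates of a continuous time Bayesian network (CTBN) (Nodelman, Shelton, and Koller 2002) depend on recent events. They argued that proxy state variables cannot replace this extension, since a Markov state does not record when an event took place. They also compared their model empirically with a CTBN whose proxies record the most recent event label.

Larger proxies can do better, which raises a quantitative question. *How large must a proxy be, and how does its size grow with the number of windows?*

As an example, suppose that a patient's blood sugar responds to meals, exercise and insulin, each through its own window. A timer with $m$ exponential phases measures a window to within about $m^{-1/2}$. Error $\varepsilon$ therefore calls for $\varepsilon^{-2}$ phases per timer, or $\varepsilon^{-6}$ joint values. The three windows can expire at unrelated times, so an exponent that grows with their number looks unavoidable.

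It can be avoided, because the exact time of an expiry matters only if a transition is about to happen close to it. A proxy can decide in advance, roughly, when its next transitions may happen. It then needs high precision only in a near tie, and several near ties are rarely pending at once.

**Contributions.** We work with a fixed ECTBN whose rates are finite-state functions of finitely many windows (Definition 1). (1) Our main result is a proxy with $\varepsilon^{-2-o(1)}$ values, under an exponential tail condition on event counts. The numbers of labels, windows and variables affect only the $o(1)$ term. (2) We show that the exponent cannot be lowered if an expiry can change a rate out of the current state. (3) We show that proxies which track the windows can need $\Omega(\varepsilon^{-J})$ values for $J$ windows. For a model that counts events modulo two, they need superpolynomially many.

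## Related Work

Hidden phases are the usual way to give CTBNs non-exponential durations (Gopalratnam, Kautz, and Weld 2005; Nodelman, Shelton, and Koller 2005). For one fixed delay, the Erlang timer has the least variance among phase-type timers of its size (Aldous and Shepp 1987). Bladt and Peralta (2022) use a Poisson clock to approximate time-inhomogeneous chains. Concurrent delays are normally expanded into a product of phase spaces, as described by Korenčiak, Krčál, and Řehák (2014), who reduce the cost by leaving the class of Markov chains. We know of no earlier Markov construction whose exponent stays bounded as the number of concurrent delays grows.

Generating a process can take fewer states than predicting it (Löhr and Ay 2009). Feng and Meng (2026) give discrete-time memory bounds for generation and for maintaining moving-window counts.

Our construction draws on three classical ideas: thinning (Lewis and Shedler 1979), revealing random numbers only as far as needed (Knuth and Yao 1976), and the product constraint on resolutions used in sparse grids (Bungartz and Griebel 2004). The matching lower bound concerns a single jump in a density. Its first step is a variant of the matrix-tree argument with which Baumann and Linnhoff-Popien (2026) count the oscillating eigenvalues of a Markov generator.

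## Proxy CTBNs: Model Description and Construction

### Notation

The state variables $\mathbf X=(X_i)$ have a finite joint state space $\mathcal S$. An *event record* $h$ is a locally finite set of times in $(0,\infty)$, each with a label from a finite set $\mathcal E$. The set $\mathcal W$ of window lengths is finite, and time is scaled so that $\max\mathcal W=1$. An occurrence with label $E$ and age $a\in(0,1]$ has *type* $(E,w)$, where $w$ is the shortest window with $a\le w$. Older occurrences have no type. Total variation distance is written $d_{TV}$.

### Formulation

**Definition 1.** *A windowed ECTBN includes:*

- *A random event record $h$ and an independent initial state in $\mathcal S$.*
- *A deterministic finite automaton over types, with state set $\Sigma$ and initial state $s_0$. We write $\sigma(t)$ for its state after it reads, oldest first, the types at time $t$ of the occurrences in $[t-1,t)$.*
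- *Rates $q(\mathbf x,\mathbf x'\mid s)$ for $s\in\Sigma$ and for states differing in one variable. Given $h$, the transition $\mathbf x\to\mathbf x'$ has rate $q(\mathbf x,\mathbf x'\mid\sigma(t))$ at time $t$.*

The recency assumption of Bhattacharjya et al. (2020), on any graph, is the case in which the automaton remembers which types it has seen. The definition also covers lagged windows, the order of recent events, and thresholds such as three meals in a day.

Our upper bound allows one further feature. In a model *with feedback*, some transitions carry labels and count as occurrences, alongside those in $h$.

**Assumption 2.** *There is $\beta>0$ with $\sup_{j\ge0}\mathbb E\exp\big(\beta\,|h\cap(j,j+1]|\big)<\infty$.*

This holds whenever event intensities are bounded, however they depend on the past.

**Definition 3.** *A proxy CTBN of size $n$ has a hidden variable $Z$ with $n$ values. The pair $(Z,\mathbf X)$ starts independently of $h$ and evolves between events as a time-homogeneous CTBN. At each event of $h$, the variable $Z$ jumps according to a stochastic matrix determined by the label.*

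Let $P_T^h$ and $Q_T^h$ be the laws, given $h$, of the whole path of $\mathbf X$ on $[0,T]$ under the ECTBN and the proxy. The *error* of the proxy is

$$\Delta=\sup_{T\ge1}\frac1T\,\mathbb E\,d_{TV}(P_T^h,Q_T^h).$$

The expectation equals the distance between the joint laws of events and transitions. Let $N(\varepsilon)$ be the least size of a proxy with $\Delta\le\varepsilon$.

### Constructing the Proxy

Let $\nu>0$ bound the total rate out of every state. By thinning, the ECTBN can be generated from a rate-$\nu$ Poisson process of *candidate* times. At a candidate $\tau>0$, the state moves from $\mathbf x$ to $\mathbf x'$ with probability $q(\mathbf x,\mathbf x'\mid\sigma(\tau))/\nu$. It is thus enough to know $\sigma$ at the candidates.

**Tickets.** Fix a large $M$. For levels $\ell=0,1,\dots$ put

$$L=\lceil\log M\rceil,\qquad r_\ell=2^\ell L,\qquad R_\ell=80Lr_\ell^2 .$$

A *ticket* is a triple $(\ell,k,s)$ with $k\ge1$ and $s\in\Sigma$. It stands for a candidate that lies $k$ ticks ahead on a Poisson clock of rate $R_\ell$. We call $r_\ell$ its *precision*. The value of $Z$ consists of an internal state $\mathbf Y\in\mathcal S$ and a multiset of tickets. It evolves by four rules.

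1. *Birth.* Tickets $(0,2R_0,s_0)$ arrive at rate $\nu$.
2. *Countdown.* Each ticket lowers $k$ by one at rate $R_\ell$. At $k=0$ it *fires* and is removed, and $\mathbf Y$ moves to $\mathbf y'$ with probability $q(\mathbf Y,\mathbf y'\mid s)/\nu$.
3. *Query.* At an event or a labeled transition of $\mathbf Y$, each ticket does the following.
   - While $|k/R_\ell-w|\le1/r_\ell$ for some $w\in\mathcal W$, it *refines*. That is, $\ell$ increases by one, and $k$ is replaced by a sum of $k$ independent geometric variables on $\{1,2,\dots\}$ with success probability $1/4$.
   - It then updates $s$ by reading the type, if any, that this occurrence would have at age $k/R_\ell$.
4. *Failure.* The tickets must satisfy
$$\prod_{\text{tickets}}r_\ell\le M,\qquad k\le4R_\ell\ \text{ for each ticket}.\tag{1}$$
   At the first violation, all tickets are discarded and $Z$ enters an absorbing state that retains $\mathbf Y$.

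Initially $\mathbf Y$ has the initial law of the ECTBN. The initial tickets come from running births and countdowns since time $-\infty$ and ignoring the firings. Rule 4 applies from time $0$.

**Visible variables.** Set $\mathbf X(0)=\mathbf Y(0)$. Each $X_i$ *follows* $Y_i$: whenever they differ, $X_i$ jumps to $Y_i$ at rate $\kappa=M^2$. This defines a proxy CTBN in which the events are the only parents of $Z$, and $Z$ is the only parent of each $X_i$.

## State Complexity

In this section we bound $N(\varepsilon)$ from both sides and then compare it with the cost of tracking. Proofs not given here are in Appendix A.

In the next three lemmas, feedback is allowed, $\eta\in(0,1/2)$ and $b>0$ are fixed, $M$ is large, and $T\ge1$. The record $h$ is fixed and has at most $bL$ events in each interval $(j,j+1]$ with $j$ an integer. Constants $C$ depend only on the model, $\eta$ and $b$.

**Lemma 4.** *The variable $Z$ has at most $M^{2+\eta}\exp(CL^{1-\eta})$ values.*

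**Lemma 5.** *The path of $\mathbf Y$ can be coupled with an ECTBN path so that they differ on $[0,T]$ with probability at most $TM^{-1+\eta}\exp(CL^{1-\eta})$.*

**Lemma 6.** *A process that follows an ECTBN path at rate $\kappa$ has, on $[0,T]$, a law within total variation distance $CLT/\kappa$ of $P_T^h$.*

Together they give the main theorem.

**Theorem 7.** *Fix a windowed ECTBN, with or without feedback, and $\delta,b>0$. For all small $\varepsilon$ there is a proxy CTBN of size at most $\varepsilon^{-2-\delta}$ such that*

$$d_{TV}(P_T^h,Q_T^h)\le\varepsilon T$$

*for every $T\ge1$ and every record with at most $b\log(1/\varepsilon)$ events in each $(j,j+1]$. Under Assumption 2, $N(\varepsilon)\le\varepsilon^{-2-o(1)}$.*

*Proof.* Following is a Markov kernel on paths, so it cannot increase total variation distance. Also $\exp(CL^{1-\eta})=M^{o(1)}$. For large $M$, the lemmas therefore give size at most $M^{2+2\eta}$ and distance at most $TM^{-1+2\eta}$. Choose $\eta$ with $(2+2\eta)/(1-2\eta)\le2+\delta$, and take $M=\varepsilon^{-1/(1-2\eta)}$. Then $L\ge\log(1/\varepsilon)$, which proves the first claim.

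Under Assumption 2, take $b=2/\beta$. By Markov's inequality, the part of $h$ before $T$ violates the count condition with probability $O(T\varepsilon^2)$. Hence $\Delta\le2\varepsilon$ for small $\varepsilon$. ∎

**Remark.** The proxy does not depend on the law of the events, so the first claim also covers events scheduled as interventions. The result is asymptotic: the constant in Lemma 4 is proportional to $|\Sigma|$, which can be exponential in the number of windows.

Suppose the events follow a proximal graphical event model (PGEM) (Bhattacharjya, Subramanian, and Gao 2018). Represent each label by a binary variable whose flips carry that label. This is a model with feedback and an empty record, so we obtain:

**Corollary 8.** *A windowed ECTBN with PGEM events, including its event stream, is within error $\varepsilon$ of the visible part of an ordinary CTBN with no external input and $\varepsilon^{-2-o(1)}$ joint states.*

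The bound also carries over to log likelihood, the criterion on which ECTBNs and proxies were originally compared.

**Corollary 9.** *Fix $T\ge1$ and a windowed ECTBN that satisfies Assumption 2 and whose set of transitions with positive rate does not depend on $s$. Some proxy of size $\varepsilon^{-2-o(1)}$ has $\mathbb E\,\mathrm{KL}(P_T^h\,\|\,Q_T^h)\le\varepsilon$.*

**Optimality of the exponent.** Consider a model without feedback. A record $h$ has an *active expiry* at $t_0>0$ if $t_0$ is not an event time and there are states $\mathbf x,\mathbf x'$ such that:

- $\mathbf X(t_0)=\mathbf x$ has positive probability given $h$;
- $t\mapsto q(\mathbf x,\mathbf x'\mid\sigma(t))$ has different one-sided limits at $t_0$.

**Theorem 10.** *If a windowed ECTBN without feedback has an active expiry with positive probability, then $N(\varepsilon)\ge c\,\varepsilon^{-2}/\log(1/\varepsilon)$ for some $c>0$ and all small $\varepsilon$. If Assumption 2 also holds, then*

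$$\lim_{\varepsilon\to0}\frac{\log N(\varepsilon)}{\log(1/\varepsilon)}=2 .$$

The lower bound allows any graph on $(Z,\mathbf X)$ and arbitrarily large rates. For these models it also confirms that no finite proxy is exact.

**The cost of tracking.** Replacing windows by timers produces a proxy of the following kind.

**Definition 11.** *A proxy tracks the windows if no state variable is a parent of $Z$, and $\mathbf X$ moves with the rates $q(\cdot,\cdot\mid\hat\sigma(Z))$ for some map $\hat\sigma$ into $\Sigma$.*

**Theorem 12.** *Consider one binary variable and $J$ independent rate-one Poisson labels, each with window 1. Let the variable flip at rate 2 if an odd number of distinct labels occurred in the window, and at rate 1 otherwise. Every tracking proxy with error at most $\varepsilon$ has size at least $c_J\varepsilon^{-J}$, where $c_J>0$.*

*If instead there is one such label, and the rate depends in the same way on the parity of its number of occurrences in the window, then a bound of this form holds for every $J$.*

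Both examples have $N(\varepsilon)=\varepsilon^{-2+o(1)}$ by Theorem 10.

## Conclusions

For a fixed windowed ECTBN with an active expiry and exponentially tailed event counts, the smallest accurate proxy has $\varepsilon^{-2+o(1)}$ values, whatever the number of windows. Tracking the windows can force a growing exponent, and scheduling the transitions avoids it. Three questions remain open here: whether the $\varepsilon^{-o(1)}$ factor can be removed, what happens if the visible variables must have bounded rates, and whether such proxies can be learned from data.

## Appendix A: Proofs

### Proof of Lemma 4

We use Rankin's counting trick. Every multiset satisfying (1) has $M^{2+\eta}\prod r_\ell^{-2-\eta}\ge1$. There are $4R_\ell|\Sigma|$ possible tickets at level $\ell$. Summing this weight over all finite multisets bounds the number of allowed ones by

$$M^{2+\eta}\prod_{\ell\ge0}\big(1-r_\ell^{-2-\eta}\big)^{-4R_\ell|\Sigma|}\le M^{2+\eta}\exp\Big(640|\Sigma|L\sum_{\ell\ge0}(2^\ell L)^{-\eta}\Big).$$

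The argument of the exponential is $O(L^{1-\eta})$. The internal state and the failure states contribute a factor of at most $2|\mathcal S|$. ∎

### Proof of Lemma 5

**Step 1: Firing times can be fixed in advance.** Let births form a rate-$\nu$ Poisson process on $\mathbb R$. Independently give each ticket nested Poisson processes $\Gamma_0\subset\Gamma_1\subset\cdots$, started at its birth. Here $\Gamma_0$ has rate $R_0$, and $\Gamma_{\ell+1}$ adds an independent process of rate $3R_\ell$ to $\Gamma_\ell$. Let $\tau$ be the $2R_0$-th point of $\Gamma_0$, and put $k_\ell(t)=|\Gamma_\ell\cap(t,\tau]|$.

Run the four rules with $k_\ell(t)$ as the counter of a ticket at level $\ell$. A refinement then just reveals $k_{\ell+1}(t)$, and the ticket fires at $\tau$.

This realizes the chain $Z$, because of the following invariant. Given everything revealed so far, the unrevealed futures of the live tickets are independent. For a ticket in state $(\ell,k,s)$, the waiting times for its $k$ remaining points of $\Gamma_\ell$ are independent exponentials of rate $R_\ell$. The points added at higher levels come from independent Poisson processes, observed until firing.

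The invariant holds at birth, and memorylessness preserves it between queries. At a refinement, the remaining points of $\Gamma_{\ell+1}$ are distributed as a rate-$4R_\ell$ Poisson process whose points are marked independently with probability $1/4$, stopped at the $k$-th mark. Their number $k'$ depends only on the marks. It is therefore a sum of $k$ geometric variables, and given $k'$ the waiting times are independent exponentials of rate $4R_\ell=R_{\ell+1}$. The invariant is preserved, and it gives exactly the transition laws in rules 2 and 3.

The times $\tau$ are independent, identically distributed displacements of the births. Hence they form a rate-$\nu$ Poisson process $\Pi$. Generate an ECTBN path $\mathbf X^*$ from the candidates $\Pi\cap(0,\infty)$. Use the same initial state as $\mathbf Y$, and the same independent uniform variable for the decision at each candidate.

**Step 2: Counters are accurate.** Call a ticket *accurate* if

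$$\big|k_\ell(t)/R_\ell-(\tau-t)\big|\le1/r_\ell\tag{2}$$

at all times $t$ of its life, for all levels with $r_\ell\le2M$. There are at most $2L$ such levels. Applying (2) at birth shows that an accurate ticket has lifetime in $(1,3)$. It therefore never violates $k\le4R_\ell$.

Let $\Gamma_\ell(u)$ count the points up to age $u$. Bernstein's maximal inequality for a Poisson process, with $x=R_\ell/(2r_\ell)$, gives

$$\Pr\Big(\sup_{u\le3}|\Gamma_\ell(u)-R_\ell u|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2(3R_\ell+x/3)}\Big)\le2e^{-3L}.$$

If none of these deviations occurs, then $\Gamma_0(3)>2R_0$. The lifetime is then below 3, and (2) follows by subtraction. So a ticket is inaccurate with probability at most $4LM^{-3}\le M^{-2}$.

The lifetime $\Lambda$ has $\mathbb E\Lambda^2\le9$. By Cauchy–Schwarz, the expected number of inaccurate tickets alive at some time in $[0,T]$ is

$$\nu\,\mathbb E\big[(T+\Lambda)\mathbf 1_{\text{inaccurate}}\big]\le CT/M .$$

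Let $\mathcal A$ be the event that there are none.

**Step 3: Queries are answered correctly.** Work on $\mathcal A$, before failure. When the refinement loop for an occurrence at time $o$ ends, $|k/R_\ell-w|>1/r_\ell$ for every $w$. By (2), the numbers $k/R_\ell$ and $\tau-o$ lie on the same side of every $w$. The ticket therefore reads the type that this occurrence has at time $\tau$.

The lifetime exceeds 1, so the ticket sees every relevant occurrence, in chronological order. It thus fires with $s=\sigma(\tau)$. By induction over the candidates, $\mathbf Y=\mathbf X^*$ until failure or time $T$.

**Step 4: Failure is rare.** Define

$$d(t)=\min\{|t-o-w|:\ w\in\mathcal W,\ o\in(h\cup\Pi)\cap(0,t)\},\qquad g(t)=\max\{L,\,4/d(t)\},$$

with $\min\emptyset=\infty$. On $\mathcal A$, a ticket attempts to refine from level $\ell$ only if $d(\tau)\le2/r_\ell=4/r_{\ell+1}$. Its precision, including any attempted refinement, is therefore at most $g(\tau)$. A ticket alive during $[j,j+1]$ fires in $(j,j+4]$. So on $\mathcal A$, failure by time $T$ implies that for some integer $0\le j\le T$,

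$$\prod_{\tau\in\Pi\cap(j,j+4]}g(\tau)>M.\tag{3}$$

Put $\theta=1-\eta$, and let $m$ count the points of $h\cup\Pi$ in $(j-2,j+4]$. For $L\ge4$, only these points can make $g>L$ on $(j,j+4]$. Hence

$$\int_j^{j+4}g^\theta\,dt\le4L^\theta+m|\mathcal W|\int_{|u|<4/L}\Big(\frac4{|u|}\Big)^\theta du=4L^\theta+\frac{8m|\mathcal W|}{\eta}L^{\theta-1}.$$

By a Chernoff bound, $m\le(6b+2)L$ except with probability $CM^{-2}$. In that case the integral is at most $CL^\theta$.

The process $g^\theta$ is predictable for the filtration of $\Pi$, and its paths are locally integrable. It follows that

$$\prod_{\tau\in\Pi\cap(j,t]}g(\tau)^\theta\cdot\exp\Big(-\nu\int_j^t(g^\theta-1)\,du\Big)$$

is a nonnegative local martingale in $t\ge j$, started at 1 (Brémaud 1981, Ch. VI). Its mean is at most 1. By Markov's inequality, (3) has probability at most $M^{-\theta}\exp(CL^\theta)+CM^{-2}$. Summing over $j$ and adding $\Pr(\mathcal A^c)$ proves the lemma. ∎

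### Proof of Lemma 6

Generate $\mathbf X^*$ from the positive points of a rate-$\nu$ Poisson process $\Pi$ on $\mathbb R$. Give each $\tau\in\Pi$ an independent exponential delay $D_\tau$ of rate $\kappa$, and put $I_\tau=[\tau,\tau+D_\tau]$. The points $\tau+D_\tau$ again form a rate-$\nu$ Poisson process. Using its positive points with the same initial state and uniform variables gives a second path $\mathbf X'$, whose law on $[0,T]$ is $P_T^h$.

Let $\mathcal W_0=\mathcal W\cup\{0\}$, and suppose that:

- no $I_\tau$ contains $0$ or a point $o+w$ with $o\in h\cap(0,T]$ and $w\in\mathcal W_0$;
- $I_\tau\cap(I_{\tau'}+w)=\emptyset$ whenever $0<\tau'<\tau\le T$ and $w\in\mathcal W_0$.

Then the delays change neither the order of occurrences nor their types at candidates. On $[0,T]$, the path $\mathbf X'$ makes the transitions of $\mathbf X^*$, each delayed by $D_\tau$. The intervals $I_\tau$ with $0<\tau\le T$ are disjoint, so the follower can be coupled to use these delays. It then equals $\mathbf X'$ on $[0,T]$.

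A fixed point lies in $\nu/\kappa$ intervals on average, and the first condition involves at most $CLT$ points. For each $w$, the expected number of pairs violating the second condition is at most $2\nu^2T/\kappa$. A union bound finishes the proof. ∎

### Proof of Corollary 9

Take a proxy from Theorem 7 with $\Delta\le\varepsilon$. Add one absorbing value of $Z$, chosen initially with probability $\varepsilon$. Under this value, $\mathbf X$ has the true initial law and the rates $q(\cdot,\cdot\mid s_0)$.

Let $p$ and $\tilde p$ be the joint densities of events and transitions on $[0,T]$ under the ECTBN and the new proxy. Then $\int(p-\tilde p)_+\le2\varepsilon T$. The condition on positive rates gives

$$\log(p/\tilde p)\le\log(1/\varepsilon)+C(T+n_T),$$

where $n_T$ counts transitions. For $p>\tilde p$ we have $p\log(p/\tilde p)\le(p-\tilde p)(1+\log(p/\tilde p))$. Under $p$, the count $n_T$ is dominated by a Poisson variable of mean $\nu T$. Splitting the integral at $n_T=\log(1/\varepsilon)$ bounds the divergence by $O(\varepsilon\log(1/\varepsilon))$, with a constant depending on $T$. Rescaling $\varepsilon$ gives the claim. ∎

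### Proof of Theorem 10

**Lemma 13.** *Let $g$ be a real function on $[0,3]$ with a jump $\gamma\ne0$ at $2$, and $C^2$ up to the endpoints on each side. Let $f(t)=\alpha e^{-tB}v$, where $B$ is $n\times n$ with nonpositive off-diagonal entries, $\alpha,v\ge0$, $\alpha\mathbf 1\le1$ and $B\mathbf 1\ge\mathbf 1+v$. Then*

$$\int_0^3|f-g|\ge\frac{c(g)}{\sqrt{n\log2n}},\qquad c(g)>0 .$$

*Proof.* We may assume $\alpha\ne0$. Let $\rho=\alpha B^{-1}=\int_0^\infty\alpha e^{-tB}dt$, so that $\rho\mathbf 1\le1$. States with $\rho_i=0$ are unreachable, and we delete them. Give $\mathbb C^n$ the norm $\|x\|^2=\sum_i\rho_i|x_i|^2$, and put

$$D=\operatorname{diag}(\rho),\qquad A=DB,\qquad U=(A+A^\top)/2 .$$

The matrix $A$ has positive row sums and column sums $\alpha\ge0$. So $U$ is positive definite by diagonal dominance, and $e^{-tB}$ is a contraction.

*Singular values.* By the matrix-tree theorem (Chaiken 1982), an $n\times n$ determinant is a homogeneous polynomial of degree $n$, with nonnegative coefficients, in the row sums and the negated off-diagonal entries. For $0\le\theta\le1$, these quantities for $U+\theta(A-U)$ are nonnegative and at most $1+\theta$ times those for $U$.

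Let $\mu_1\ge\dots\ge\mu_n$ be the singular values of the skew-symmetric matrix $U^{-1/2}(A-U)U^{-1/2}$. We obtain

$$\prod_j(1+\theta^2\mu_j^2)^{1/2}=\frac{\det(U+\theta(A-U))}{\det U}\le e^{n\theta}.$$

Taking $\theta=1/\mu_j$ when $\mu_j\ge1$ shows that $\mu_j\le3n/j$ in all cases. The $j$-th singular value of $U^{-1/2}AU^{-1/2}$ is thus at most $4n/j$. The product of the largest $k$ is at most $(4n)^k/k!\le(11n/k)^k$. For $n\times k$ matrices $F,G$, it follows that

$$|\det G^*AF|\le(11n/k)^k\det(F^*UF)^{1/2}\det(G^*UG)^{1/2}.\tag{4}$$

*Volumes.* Let $V(F)=\det(F^*DF)^{1/2}$. For $F_0$ of rank $k$, put $F_t=e^{-tB}F_0$ and $G_t=BF_t$. Define

$$a_F(t)=-\frac{d}{dt}\log V(F_t)=\operatorname{tr}\big[(F_t^*DF_t)^{-1}F_t^*UF_t\big],$$

and define $a_G$ likewise. The arithmetic–geometric mean inequality gives $\det(F_t^*UF_t)\le(a_F/k)^kV(F_t)^2$, and similarly for $G_t$. Since $\det G_t^*AF_t=V(G_t)^2$, inequality (4) yields

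$$\Big(\frac{V(G_t)}{V(F_t)}\Big)^{1/k}\le\frac{11n}{2k^2}\big(a_F(t)+a_G(t)\big).\tag{5}$$

*Test functions.* Suppose that $\int_0^3|f-g|\le|\gamma|/(60k)$, with $k$ large in terms of $g$. Let $\mathcal P\subset L^2[0,1]$ consist of the functions in the span of $\{e^{2\pi iju}:k\le j\le2k+1\}$ that vanish at $0$. It has dimension $k+1$, and its elements satisfy $2\pi k\|\psi\|\le\|\psi'\|\le6\pi k\|\psi\|$. Define

$$\Phi_t\psi=\int_0^1\psi'(u)\,e^{-(t+u)B}v\,du .$$

Since $B^{-1}v\le\mathbf 1$, we have $\|\Phi_t\psi\|\le\|\psi'\|_\infty=O(k^{3/2})\|\psi\|$.

For a lower bound, Cauchy–Schwarz gives $\|x\|^2\ge\int_0^1|\alpha e^{-sB}x|^2ds$. For $x=\Phi_1\psi$,

$$\alpha e^{-sB}x=\int_0^1f(1+s+u)\psi'(u)\,du .$$

By Young's inequality, replacing $f$ by $g$ changes this function of $s$ by at most $|\gamma|\|\psi\|/3$ in $L^2[0,1]$. With $g$ in place of $f$, integration by parts gives

$$-\gamma\psi(1-s)-\int_0^1g'(1+s+u)\psi(u)\,du .$$

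The piecewise derivative $g'$ has bounded variation, so its Fourier coefficients in $u$ are $O(1/|j|)$, uniformly in $s$. The last integral is therefore $O(k^{-1/2})\|\psi\|$.

Hence $\|\Phi_t\psi\|\ge\|\Phi_1\psi\|\ge|\gamma|\|\psi\|/2$ for $t\in[0,1]$. All singular values of these maps lie in $[\,|\gamma|/2,\ k^2|\gamma|/2\,]$.

*Conclusion.* Let $\psi_1,\dots,\psi_k$ be an orthonormal basis of $\{\psi\in\mathcal P:\psi'(0)=0\}$, and let $F_t$ have columns $\Phi_t\psi_j$. Integration by parts shows that $G_t$ has columns $\Phi_t\psi_j'$. The functions $\psi_j'$ lie in $\mathcal P$ and span a volume of at least $(2\pi k)^k$.

A map on a $(k+1)$-dimensional space with singular values $s_1\ge\dots\ge s_{k+1}$ scales $k$-volumes by factors between $s_2\cdots s_{k+1}$ and $s_1\cdots s_k$. For $\Phi_t$, the ratio of these factors is at most $k^2$. Thus

$$V(G_t)/V(F_t)\ge(2\pi k)^k/k^2\ge k^k .$$

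The singular value bounds also give $\int_0^1a_F\le2k\log k$ and $\int_0^1a_G\le2k\log k$. Integrating (5) over $[0,1]$ gives $k^2\le22n\log k$. This is false for $k=\lceil C(g)\sqrt{n\log2n}\,\rceil$ with $C(g)$ large, which proves the lemma. ∎

Now fix a record with an active expiry at $t_0$. Choose a short interval around $t_0$ with no event and no other change of rates, and with positive probability of state $\mathbf x$ at its start. Choose it so that an affine change of time turns it into $[0,3]$, with $t_0$ at $2$.

Consider the paths that are in $\mathbf x$ at the start of this interval and whose next transition goes to $\mathbf x'$. Multiply the subprobability density of the time $t$ of that transition by $e^{-t}$.

Under the ECTBN, this gives a piecewise exponential function $g$ with a nonzero jump at $2$. Under a proxy of size $n$, it gives $f(t)=\alpha e^{-tB}v$, where:

- $\alpha_z$ is the probability of $(z,\mathbf x)$ at the start of the interval;
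- $I-B$ is the generator restricted to $\mathbf X=\mathbf x$;
- $v$ holds the rates of moving to $\mathbf x'$.

Lemma 13 applies. For every $T$ beyond the interval and every proxy of size $n$,

$$2\,d_{TV}(P_T^h,Q_T^h)\ge c(h)/\sqrt{n\log2n}.\tag{6}$$

Suppose that some sequence of proxies had $\Delta\sqrt{n\log2n}\to0$. Along a subsequence, $\sqrt{n\log2n}\,d_{TV}(P_T^h,Q_T^h)\to0$ for almost every $h$ and every integer $T$. This contradicts (6). So $\Delta\sqrt{n\log2n}$ is bounded below by a positive constant, which gives the first claim. Theorem 7 then gives the limit. ∎

### Proof of Theorem 12

Condition on the event that, in $[0,2]$, each label $j$ occurs exactly once, at a time $u_j\in((j-1)/J,j/J)$. This event has probability $p_J>0$, and on it $u$ is uniform in a box of side $1/J$. The true flip rate $\lambda_u$ on $[1,2]$ switches at the times $1+u_j$. Hence

$$\|\lambda_u-\lambda_{u'}\|_{L^1[1,2]}=\|u-u'\|_1 .\tag{7}$$

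Let $d(u)=d_{TV}(P_2^h,Q_2^h)$. Given the path of $Z$, a tracking proxy flips as a Poisson process with rate $\hat\lambda(Z_t)\in\{1,2\}$. For $i=1,2$, put

$$H_i=\{t\in[1,2]:\lambda_u(t)=i\},\qquad D_i=\int_{H_i}|\hat\lambda(Z_t)-\lambda_u(t)|\,dt\in[0,1].$$

The true probability of no flip in $H_i$ is $e^{-i|H_i|}$. The proxy multiplies it by $\mathbb Ee^{-D_1}$ for $i=1$ and by $\mathbb Ee^{D_2}$ for $i=2$. Since $1-e^{-x}\ge x/2$ and $e^x-1\ge x$ on $[0,1]$, we get $\mathbb ED_i\le8d(u)$.

There are no events in $[1,2]$, so the functions $m_z(t)=\mathbb E[\hat\lambda(Z_t)\mid Z_1=z]$ do not depend on $u$. Jensen's inequality gives

$$\min_z\|m_z-\lambda_u\|_{L^1[1,2]}\le\mathbb E(D_1+D_2)\le16\,d(u).$$

By (7), the set of $u$ with $\|m_z-\lambda_u\|_{L^1[1,2]}\le\delta$ has $\ell^1$-diameter at most $2\delta$. Its probability is at most $(2J\delta)^J$. For $\delta=(2n)^{-1/J}/(2J)$, these $n$ sets cover at most half of the box. Therefore $\mathbb E\,d(u)\ge\delta/32$ and $\varepsilon\ge p_J\delta/64$, which gives $n\ge c_J\varepsilon^{-J}$.

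For the one-label model, condition on exactly $J$ occurrences in $[0,2]$, one in each of the same $J$ intervals. The functions $\lambda_u$ are unchanged, so the argument applies for every $J$. ∎
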